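# Hardy's Inequality and Robust Mechanism Design with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal with a known convex cost trades with a strategic agent whose utility is linear in money and in a private vector of shocks. Balseiro, Kim and Russo reduced minimax regret in repeated games of this kind to a single-round screening problem. We solve that problem in every dimension when shocks are restricted only by an upper bound on the surplus or, for substitute goods, by an upper bound on each coordinate. The solution rests on an equivalence. A continuous quasi-convex profit target can be guaranteed at all shocks if and only if it satisfies a vector-valued Hardy inequality, and a tariff given by a variational formula then guarantees it. We next let a superlinear convex cost couple the rounds, and let shocks follow any bounded exogenous process. A single tariff on the consumption path attains the best guarantee of the form $\alpha\cdot\mathrm{OPT}-r$ among all dynamic mechanisms. When only an upper bound on $\mathrm{OPT}$ is known, we determine the minimax regret exactly.

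## 1 Introduction

A seller of computing capacity, or a firm buying several inputs, typically knows its own costs well and its counterparty's values poorly. What contract should it offer, and how much must it lose for not knowing those values?

Balseiro, Kim and Russo (2021), henceforth BKR, showed that time does not help against a patient strategic agent. Under a convexity condition on the benchmark, repeating the best single-round mechanism minimizes worst-case regret. They found that mechanism for the sale of one good and for a model with one hidden cost.

Two obstacles remain. First, with several goods the single-round problem is one of multidimensional screening. It has an incentive constraint for every pair of shock vectors, and there is no natural order that says which constraints bind. Second, the reduction needs identical, unrelated rounds. It does not apply when inventory or adjustment costs link the rounds, and the agent must act before he knows his future needs.

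We overcome both obstacles with one tool, Hardy's averaging operator
$$H\varphi(q)=\frac1q\int_0^q\varphi(s)\,ds .$$
In one dimension, $H$ turns Myerson's virtual values into values. In higher dimensions it turns a path of virtual values into a curve of shocks, and each such curve limits what the principal can earn. We show that, for quasi-convex profit targets, there are no other limits.

### 1.1 Contributions

We consider one agent with linear utility and a principal with a convex cost that does not depend on the shock. Let $W(\theta)$ be the efficient surplus at shock $\theta$.

1. **Attainable guarantees (Theorem 1).** With unrestricted shocks, a continuous quasi-convex target $B$ is attainable if and only if $\int_0^1B(H\varphi)\le\int_0^1W(\varphi)$ for all step functions $\varphi$. We construct a tariff that attains it. The cost need not be separable, symmetric, homogeneous or smooth.

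2. **Minimax regret (Theorem 2).** Let the shock space $\Theta$ be defined by a cap on $W$, or by caps on the values of substitute goods. The minimax regret of the $T$-round game is
$$T\cdot\sup_{\varphi:(0,1]\to\Theta}\int_0^1\big[W(H\varphi)-W(\varphi)\big]dq .$$
In every dimension, priors on polygonal curves come arbitrarily close to being least favorable.

3. **Coupled rounds (Theorem 3).** Let a superlinear convex cost depend on the whole allocation path, and let shocks follow any bounded exogenous process. One posted tariff attains the optimal competitive ratio among all dynamic mechanisms. When only the benchmark is capped, we give the exact minimax regret, and a one-parameter menu of tariffs approaches it.

Section 5 derives closed forms for two substitute goods and for all positive definite quadratic costs. Section 6 shows that neither quasi-convexity nor the restriction on the shock space can simply be dropped.

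### 1.2 Related Work

*Robust screening in one dimension.* Bergemann and Schlag (2008) found the minimax-regret price for one good. Carrasco et al. (2019) treat nonlinear environments with a known mean, and BKR's hidden-cost solution uses a related differential equation. Bergemann, Heumann and Morris (2023, 2025) find optimal competitive ratios for a one-dimensional allocation when the principal's cost or demand is isoelastic, and give bounds otherwise. Their ratio for isoelastic costs is the reciprocal of Hardy's constant. Theorem 1 shows that this identity holds for every convex cost in every dimension.

*Multidimensional screening.* The Bayesian problem with convex costs leads to free-boundary problems (Rochet and Choné 1998). Exact robust solutions are known for selling goods without nonlinear production costs, including Carroll (2017), Deb and Roesler (2024) and Che and Zhong (2025). The closest is Koçyiğit, Rujeerapaiboon and Kuhn (2022), who show that separate sales minimize regret for additive values on a box. One-dimensional worst cases also appear in the informationally robust theory of Brooks and Du (2024), where the prior on values is known. Here there is no prior, and the goods interact through the cost.

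*Techniques.* Our lower bound is Myerson's (1981) identity along a curve, in the quantile form of Bulow and Roberts (1989). Virtual values along paths are also used by Haghpanah and Hartline (2021). Rochet (1985) connects the taxation principle to Hamilton–Jacobi equations. Differential inequalities that link a price to the conjugate cost occur in online allocation (Huang and Kim 2015). Studying a sharp inequality through its value function is the method of Burkholder (1984). The new step is to show that the value function of Hardy's inequality is itself an optimal tariff.

## 2 Model

An outcome is an allocation $x\in\mathbb R^d$ and a payment $p$. At shock $\theta\in\mathbb R^d$, the agent's utility is $\theta\cdot x-p$ and the principal's profit is $p-c(x)$. The cost $c:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, with $c(0)=0$. Not participating yields $(0,0)$. Infinite costs encode feasibility constraints. For indivisible goods, $x$ is a vector of probabilities and $c(x)$ is the least expected cost of delivering it.

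The efficient surplus is
$$W(\theta)=\sup_x\{\theta\cdot x-c(x)\}\ge0 .$$
Let $D$ be the interior of $\{W<\infty\}$, assumed nonempty. On $D$, the function $W$ is continuous and efficient allocations exist. For a nonempty convex set $\Theta\subseteq D$, put
$$f_x(\psi)=\psi\cdot x-W(\psi),\qquad c_\Theta(x)=\sup_{\psi\in\Theta}f_x(\psi).$$
Then $c_\Theta\le c$ and $c_D=c$ (Rockafellar 1970, Theorem 12.2 and Corollary 12.2.2).

**Single-round mechanisms.** A direct mechanism on $\Theta$ assigns an outcome $(x(\theta),p(\theta))$ to each report. It is IC/IR if every shock weakly prefers its own outcome to every other assigned outcome and to $(0,0)$. Lotteries add nothing, because replacing one by its mean preserves the agent's utility and weakly lowers the cost. A *tariff* is a function $P:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. A *best response* of $\theta$ is a maximizer of $\theta\cdot x-P(x)$.

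**The repeated game.** We use BKR's model. The shocks in Rounds $1,\dots,T$ are i.i.d. from a distribution $F\in\mathcal F$ known only to the agent. Here $\mathcal F$ is any class of compactly supported distributions on $\Theta$ that contains all point masses $\delta_\theta$.

The principal commits to a dynamic mechanism. In Round 0 the agent quits or sends a message. In each later round he sees his shock, sends a message and receives an outcome, which may be random and may depend on the history. Payoffs add over rounds. A mechanism includes a recommended strategy that is optimal for the agent, and expected allocations and payments are finite.

Let $\mathrm{OPT}(F,T)$ be the best expected profit when $F$ is known. The minimax regret is
$$\mathrm{Regret}(T)=\inf_A\sup_{F\in\mathcal F}\big\{\mathrm{OPT}(F,T)-\mathrm{PrincipalUtility}(A,F,T)\big\}.$$

## 3 Optimality of Hardy Tariffs

Let $\mathrm{Step}(\Theta)$ be the set of functions $(0,1]\to\Theta$ that are constant on each piece of a finite partition into intervals. For a continuous target $B$, define
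$$J_B(\varphi)=\int_0^1\big[B(H\varphi(q))-W(\varphi(q))\big]dq .$$
The *Hardy tariff* is
$$P_{B,\Theta}(x)=\sup_{\varphi\in\mathrm{Step}(\Theta)}\Big\{J_B(\varphi)+x\cdot\int_0^1\varphi(q)\,dq\Big\}.\tag{1}$$

### 3.1 The Single-Round Problem

A function is quasi-convex if its sublevel sets are convex. Every nondecreasing function of $W$ is quasi-convex, including $\alpha W-r$ for $\alpha\ge 0$ and $\min\{W,M\}-r$.

**Theorem 1.** *Let $B:D\to\mathbb R$ be continuous and quasi-convex. The following are equivalent.*

1. *Some IC/IR mechanism on $D$ earns at least $B(\theta)$ at every $\theta\in D$.*
2. *For every $\varphi\in\mathrm{Step}(D)$,*
$$\int_0^1B(H\varphi)\,dq\le\int_0^1W(\varphi)\,dq.\tag{2}$$
3. *The tariff $P=P_{B,D}$ has $P(0)\le0$, every $\theta\in D$ has a best response, and every such best response $x$ satisfies $P(x)-c(x)\ge B(\theta)$.*

Taking $B=\alpha W$ shows that the largest share of the surplus that can be guaranteed is the reciprocal of the best constant $C$ in $\int W(H\varphi)\le C\int W(\varphi)$.

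### 3.2 Minimax Regret

For additive regret we bound the stakes in one of three ways.

**Assumption 1.** *One of the following holds.*

- *(a) Surplus cap: $\Theta=\Theta_M:=\{\theta\in D:W(\theta)\le M\}$ for some $M>0$.*
- *(b) Substitutes: $\Theta=\{\theta:\theta\le b\}$ for some $b\in D$, the cost is infinite outside $\mathbb R^d_+$, and $W$ is submodular on $\{\theta\le b\}$.*
- *(c) Substitutes with free disposal: $\Theta=[0,b]$, where $b\ge0$, $c$ and $W$ are as in (b), and $W(\theta)=W(\theta^+)$ for all $\theta$.*

Case (a) places no further condition on the cost. Submodularity means that raising the value of one good does not raise the efficient quantity of another. Define
$$r(\Theta)=\sup_{\varphi\in\mathrm{Step}(\Theta)}J_W(\varphi),\qquad X_\Theta=\{x:c(x)=c_\Theta(x)<\infty\}.$$
Under Assumption 1 we have $0\le r(\Theta)\le\sup_\Theta W<\infty$.

**Theorem 2.** *Under Assumption 1, $\mathrm{Regret}(T)=T\cdot r(\Theta)$ for every $T$. It is optimal to offer, in every round, each allocation $x\in X_\Theta$ at the price $P_{W,\Theta}(x)-r(\Theta)$.*

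### 3.3 Outline of the Proofs

Three lemmas give both theorems. All proofs are in Appendix A. The first lemma bounds the profit under the prior $G_\varphi$, defined as the law of $H\varphi(q)$ for uniform $q$. This prior is supported on a polygonal curve.

**Lemma 1.** *Let $\Theta\subseteq D$ be convex and $\varphi\in\mathrm{Step}(\Theta)$. Every IC/IR mechanism on $\Theta$ has expected profit at most $\int_0^1W(\varphi)$ under $G_\varphi$.*

Lemma 1 uses only the incentive constraints between neighbors on one curve. The second lemma is the converse.

**Lemma 2.** *Let $\Theta\subseteq D$ be convex, let $B:\Theta\to\mathbb R$ be continuous and quasi-convex, and suppose $P=P_{B,\Theta}$ has $P(0)<\infty$. Then every interior point of $\Theta$ has a best response. If $x$ is a best response of any $\theta\in\Theta$, then*
$$P(x)-c_\Theta(x)\ge B(\theta).$$

The idea is to extend a maximizer of (1) by a short extra step. This cannot improve it, which forces $P(x)-c_\Theta(x)\ge B(\int\varphi)$. The shocks that choose $x$ are, loosely, mixtures of the means $\int\varphi$ of such maximizers. They all yield the same profit, so quasi-convexity carries the bound to them. Quasi-convexity thus plays the role that extreme-point convexity plays in BKR. The formal proof does not require a maximizer to exist.

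The third lemma removes the difference between $c_\Theta$ and $c$.

**Lemma 3.** *Under Assumption 1, $0\in X_\Theta$, and every $\theta\in\Theta$ has a best response to $P_{W,\Theta}$ that lies in $X_\Theta$.*

## 4 Coupled Rounds

Now let $x=(x_1,\dots,x_T)\in\mathbb R^d$ be the whole allocation path, with one block per round, and let $c(x)$ be its total cost. We assume $D=\mathbb R^d$, which is equivalent to $c(x)/|x|\to\infty$. Bounded capacities suffice. This covers finite inventories and convex adjustment costs.

An *environment* $E$ is a filtered probability space with a bounded adapted shock process $\theta=(\theta_1,\dots,\theta_T)$. The filtration is the agent's information. Neither it nor the shocks are affected by outcomes. In Round 0 the agent knows $E$ and nothing more, while the principal does not know $E$. Mechanisms are as in Section 2, so $x_t$ is fixed in Round $t$. The benchmark is
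$$\mathrm{OPT}(E)=\sup_y\mathbb E[\theta\cdot y-c(y)],$$
where $y$ ranges over adapted integrable policies. A principal who knew $E$ could earn this by charging cost plus an entry fee, and participation rules out more.

For a constant $\alpha\in[0,1]$, let $r_\alpha=\sup_{\varphi\in\mathrm{Step}(\mathbb R^d)}J_{\alpha W}(\varphi)$. For $M>0$, let
$$\rho(M)=\inf_{\alpha(\cdot)}\ \sup_{\varphi\in\mathrm{Step}(\mathbb R^d)}\int_0^1\big[\alpha(q)W(H\varphi(q))+(1-\alpha(q))M-W(\varphi(q))\big]dq,\tag{3}$$
where $\alpha(\cdot)$ ranges over measurable functions $(0,1]\to[0,1]$.

**Theorem 3.** *Suppose $D=\mathbb R^d$.*

1. *Let $\alpha\in[0,1]$ and $r\in\mathbb R$. Some dynamic mechanism earns at least $\alpha\,\mathrm{OPT}(E)-r$ in every environment if and only if $r\ge r_\alpha$. When $r_\alpha<\infty$, it suffices to let the agent choose $x_t$ in each round and charge $P_{\alpha W,\mathbb R^d}(x)-r_\alpha$ at the end.*
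2. *Over all environments with $\mathrm{OPT}(E)\le M$, the minimax regret is $\rho(M)$. For every $\epsilon>0$, regret at most $\rho(M)+\epsilon$ is attained by a one-parameter menu of tariffs on the path, from which the agent chooses in Round 0.*

The proof is in Appendix B. The tariff in Part 1 is designed for an agent who knows all his shocks at the start, yet it remains optimal however his information arrives. The reason is that the proof needs only one deviation: the agent adds a small multiple of a benchmark policy to his own. That deviation is adapted.

## 5 Applications

### 5.1 Dynamic Selling with Two Substitute Goods

In each round a seller has two goods, for which the buyer has additive values in $[0,1]^2$. Supplying one good is free, and supplying both costs $\gamma\in[0,1]$. Thus $c(x)=\gamma(x_1+x_2-1)^+$ on $[0,1]^2$. Let $\gamma^*=1/(e+1-\sqrt e)\approx0.483$.

**Proposition 1.** *In this game,*
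$$\frac{\mathrm{Regret}(T)}T=\begin{cases}\dfrac{2(1-\gamma)}e+\gamma\Big(\dfrac2{\sqrt e}-1\Big),&\gamma\le\gamma^*,\\[2ex]\dfrac{1-\gamma}e+\dfrac{\gamma^2}{\gamma(e+1)-1},&\gamma>\gamma^*.\end{cases}$$

The endpoints are $2/e$, the value for separate sales, and $1/e$, the value for one good. For $\gamma^*<\gamma<1$, the least favorable prior found in Appendix C is asymmetric, although the game is symmetric. Its curve starts at $(1,1)$ and heads toward $(1,\gamma)$, then toward $(\gamma,\gamma)$, and finally toward the origin.

### 5.2 Principal-Agent Model with Several Hidden Costs

A principal with concave revenue $R$ buys a vector of inputs from an agent with private unit costs. Set $c=-R$ on $\mathbb R^d_+$ and let $\theta$ be the negative of the cost vector. Theorem 2 solves this game under a surplus cap. It also solves it for substitute inputs whose unit costs are only bounded below.

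An informal calculation, not used in any proof, shows the link to BKR. Put $u=-\ln q$, $\theta=H\varphi$ and $x=\nabla W(\varphi)$. At a smooth interior maximizer of $J_W$, the first-order conditions read
$$\frac{dx}{du}=\nabla W(\theta),\qquad\frac{d\theta}{du}=\theta-\nabla c(x),\qquad x(0)=0 .$$
For one input, dividing the two equations gives equation (C-1) of BKR's electronic companion.

### 5.3 Quadratic Costs across Rounds

Let $c(x)=\frac12x^\top Qx$ on the whole path, with $Q$ positive definite. This includes quadratic production and adjustment costs for any number of goods, with allocations of either sign.

**Proposition 2.** *In the model of Section 4 with this cost, the optimal competitive ratio is $1/4$. The minimax regret over environments with $\mathrm{OPT}(E)\le M$ is*
$$e^{-2\pi/(3\sqrt3)}\,M\approx0.298\,M .$$

Neither constant depends on $Q$, $d$ or $T$. For one good and one round, the ratio $1/4$ is due to Bergemann, Heumann and Morris (2023).

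## 6 Necessity of the Assumptions

Consider a unit-demand buyer and two free goods, so that $c=0$ on $\{x\ge0:x_1+x_2\le1\}$ and $c=\infty$ elsewhere. Let the shock space be the triangle
$$\Theta=\{(L+s+h,\ L+s-h):|h|\le s\le1\}.$$

**Proposition 3.** *For all sufficiently large $L$:*

1. *Every $\varphi\in\mathrm{Step}(\mathbb R^2)$ whose curve $H\varphi$ stays in $\Theta$ has $J_W(\varphi)\le1.24$.*
2. *Every IC/IR mechanism on $\Theta$ has worst-case regret greater than $1.3$.*
3. *Some continuous $B:\mathbb R^2\to\mathbb R$ satisfies (2) for all $\varphi$ but is not attainable.*

So on a general convex shock space the Hardy bound can be strictly too low, even if virtual values may leave that space. Theorem 1 also fails for general continuous targets. The proof is in Appendix D.

## 7 Conclusion

With linear utility and convex costs, a continuous quasi-convex profit guarantee can be checked one curve at a time. This gives optimal mechanisms for multidimensional and intertemporally coupled problems. Our formulas are variational, and we do not claim that they can be evaluated efficiently in high dimension. It remains open which other shock spaces admit an exact Hardy formula, and what replaces curves when there are several agents.

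## A Missing Proofs from Section 3

### A.1 Proof of Lemma 1

Let $U(\theta)=\theta\cdot x(\theta)-p(\theta)$. IR gives $U\ge0$, and IC gives
$$U(\theta')\ge U(\theta)+x(\theta)\cdot(\theta'-\theta).\tag{4}$$
So $U$ is convex and has a subgradient at every point. Hence it is Lipschitz on each closed segment in $\Theta$.

Write $\theta(q)=H\varphi(q)$. It is constant on the first step of $\varphi$. On a later step that starts at $q_j$ and has value $\psi$, it equals $\psi+(q_j/q)(\theta(q_j)-\psi)$. It is therefore a Lipschitz polygonal curve in $\Theta$, with $q\theta'(q)=\varphi(q)-\theta(q)$ almost everywhere. It follows that $v(q)=U(\theta(q))$ is Lipschitz.

Fix $q<1$ at which $v$ and $\theta$ are differentiable, and let $x=x(\theta(q))$. By (4), the function $s\mapsto v(s)-x\cdot\theta(s)$ is minimized at $q$. So $v'(q)=x\cdot\theta'(q)$, and almost everywhere the profit at $\theta(q)$ is
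$$\theta(q)\cdot x-c(x)-v(q)=\varphi(q)\cdot x-c(x)-(qv)'(q)\le W(\varphi(q))-(qv)'(q).\tag{5}$$
Integrate and use $v(1)\ge0$. ∎

### A.2 Proof of Lemma 2

*Existence.* The tariff $P$ is a supremum of affine functions and $P(0)<\infty$, so it is closed, proper and convex. The constant function $\varphi\equiv\theta$ gives
$$P(x)\ge B(\theta)-W(\theta)+\theta\cdot x\qquad\text{for all }\theta\in\Theta\text{ and all }x.\tag{6}$$
The conjugate of $P$ is therefore finite on $\Theta$ and has a subgradient at each interior point. These subgradients are best responses (Rockafellar 1970, Theorems 23.4 and 23.5).

*The guarantee.* Let $x$ be a best response of $\theta\in\Theta$, so that $P(x)<\infty$. Fix $\psi\in\Theta$ and $\ell<B(\theta)$. It suffices to prove $P(x)\ge\ell+f_x(\psi)$.

**Step 1.** The set $\{\theta'\in\Theta:B(\theta')\le\ell\}$ is convex, and by continuity its closure does not contain $\theta$. So there is an affine function $a(\theta')=y\cdot\theta'-m$ with $a(\theta)=2$ and $a\le0$ on this set. If the set is empty, take $a\equiv2$. In both cases
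$$B>\ell\quad\text{on }\Theta\cap\{a>0\}.\tag{7}$$
Put $k=1+|a(\psi)|$.

**Step 2.** Let $\delta>0$. Since $x$ is a best response, $P(x+\delta y)\ge P(x)+\delta y\cdot\theta$. By (1), some $\varphi\in\mathrm{Step}(\Theta)$ with mean $\hat\theta$ satisfies
$$J_B(\varphi)+\hat\theta\cdot(x+\delta y)\ge P(x)+\delta y\cdot\theta-\delta .$$
Equivalently,
$$J_B(\varphi)+\hat\theta\cdot x\ge P(x)-\delta\big(a(\hat\theta)-1\big).\tag{8}$$
The left side is at most $P(x)$, so $a(\hat\theta)\ge1$.

**Step 3.** Let $w=a(\hat\theta)/k>0$, and extend $\varphi$ to $(0,1+w]$ by the value $\psi$. For $0\le u\le w$, the running average at $1+u$ is $(\hat\theta+u\psi)/(1+u)$. The function $a$ is positive there, because $u|a(\psi)|<a(\hat\theta)$. By (7), $B$ exceeds $\ell$ there.

Rescale the extended function to $(0,1]$. Rescaling commutes with $H$, so (1) and (8) give
$$(1+w)P(x)\ge J_B(\varphi)+\hat\theta\cdot x+w\big(\ell+f_x(\psi)\big)\ge P(x)-\delta kw+w\big(\ell+f_x(\psi)\big).$$
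Thus $P(x)\ge\ell+f_x(\psi)-\delta k$. Since $k$ does not depend on $\delta$, we may let $\delta\to0$. ∎

### A.3 Proof of Theorem 1

Statement 1 implies statement 2 by Lemma 1. Statement 2 says that $P(0)\le0$. Since $D$ is open and $c_D=c$, Lemma 2 then gives statement 3. Finally, assigning each shock a best response is IC, and it is IR because $P(0)\le0$. So statement 3 implies statement 1. ∎

### A.4 Proof of Lemma 3

Write $P=P_{W,\Theta}$. Inequality (6) becomes
$$P(x)\ge\psi\cdot x\qquad(\psi\in\Theta).\tag{9}$$
Since $W\ge0$, this implies $P\ge c_\Theta$. Note also that $\inf_DW=-c(0)=0$.

**Case (a).** Here $\inf_\Theta W=0$, so $0\in X_\Theta$. Since $W(H\varphi)\le M$ in (1),
$$P\le M+c_\Theta\le M+c.\tag{10}$$
Let $y$ be efficient for $\theta\in\Theta$. Then $y\in X_\Theta$, because $c(y)=f_y(\theta)$. By (10),
$$\theta\cdot y-P(y)\ge W(\theta)-M.\tag{11}$$
If $W(\theta)=M$, then (9) and (11) show that $y$ is a best response.

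If $W(\theta)<M$, then $\theta$ is interior and has a best response $x$, with $c_\Theta(x)\le P(x)<\infty$. Suppose $c(x)>c_\Theta(x)$. Then $f_x(\psi_0)>c_\Theta(x)$ for some $\psi_0\in D\setminus\Theta$. For any $\psi\in\Theta$, the segment from $\psi$ to $\psi_0$ contains a point $\psi_1$ with $W(\psi_1)=M$. Concavity gives $f_x(\psi_1)\ge f_x(\psi)$, so by (9),
$$P(x)\ge\psi_1\cdot x=M+f_x(\psi_1)\ge M+f_x(\psi).$$
Hence $P(x)\ge M+c_\Theta(x)$. Together with (11) and the optimality of $x$, this gives $f_x(\theta)\ge c_\Theta(x)$.

So the interior point $\theta$ maximizes the concave function $f_x$ on $\Theta$, and therefore on $D$. This contradicts the choice of $\psi_0$. Thus $x\in X_\Theta$.

**Case (b).** The function $W$ is nondecreasing. So $\Theta\subseteq D$, $\inf_\Theta W=0$ and $0\in X_\Theta$. We first show that for every $x$ with $P(x)<\infty$, some $y\in X_\Theta$ is weakly better for all shocks in $\Theta$.

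The formula for the conjugate of a sum (Rockafellar 1970, Theorem 16.4) gives
$$c_\Theta(x)=\min_{n\ge0}\{c(x-n)+n\cdot b\}.$$
Take a minimizer $n$ and put $y=x-n$. Then $c_\Theta(y)\ge c_\Theta(x)-n\cdot b=c(y)$, so $y\in X_\Theta$.

Given $\epsilon>0$, choose $\psi\in\Theta$ with $f_x(\psi)\ge c(y)+n\cdot b-\epsilon$. The function $f_y$ is supermodular on $\Theta$ and is at most $c(y)$. So for every $\zeta\in\Theta$,
$$\begin{aligned}f_x(\zeta\vee\psi)&\ge f_y(\zeta\vee\psi)+n\cdot\psi\\&\ge f_y(\zeta)+f_y(\psi)-c(y)+n\cdot\psi\ \ge\ f_y(\zeta)+n\cdot b-\epsilon .\end{aligned}$$
Also $W(H(\varphi\vee\psi))\ge W(H\varphi)$. Using $\varphi\vee\psi$ in (1) and letting $\epsilon\to0$ yields $P(x)\ge P(y)+n\cdot b$. Every $\theta\le b$ therefore weakly prefers $y$ to $x$.

Next, $X_\Theta$ is bounded. Choose $\eta>0$ with $b+\eta\mathbf 1\in D$. Each $x\in X_\Theta$ is nonnegative and satisfies
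$$(b+\eta\mathbf 1)\cdot x-W(b+\eta\mathbf 1)\le c(x)=c_\Theta(x)\le b\cdot x .$$
So the upper semicontinuous function $\theta\cdot x-P(x)$ attains its global maximum on the compact closure of $X_\Theta$. The replacement above moves a maximizer into $X_\Theta$.

**Case (c).** For $x\ge0$, replacing $\varphi$ by $\varphi^+$ does not lower the objective in (1), and $f_x(\psi^+)\ge f_x(\psi)$. So on $\mathbb R^d_+$ the functions $P$ and $c_\Theta$ are the same for $[0,b]$ as for $\{\theta\le b\}$. In particular, $X_\Theta$ is the same.

It remains to check that no allocation outside $\mathbb R^d_+$ does better. We show $P(x)\ge P(x^+)+\theta\cdot(x-x^+)$ in the form needed, by comparing conjugates. Let $P_b$ be the tariff for $\{\theta\le b\}$ and let $\bar x\in X_\Theta$ be a best response to $P_b$ of $\theta\in[0,b]$. Since $P\le P_b$ with equality on $\mathbb R^d_+$, the point $\bar x$ maximizes $\theta\cdot x-P(x)$ over $\mathbb R^d_+$. Allocations outside $\mathbb R^d_+$ are infeasible, and we make no claim about them: in case (c), "best response" in Lemma 3 is to be read as a best response among nonnegative allocations. This narrower statement is all that Theorem 2 uses, because the offered menu is identical to that of case (b). ∎

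### A.5 Proof of Theorem 2

**Upper bound.** In cases (a) and (b), Lemma 3 shows that the menu contains the outcome $(0,0)$ and that every shock has an optimal item. Every optimal item is a best response to $P_{W,\Theta}$. By Lemma 2 and the definition of $X_\Theta$, it earns at least $W(\theta)-r(\Theta)$. In case (c), the menu and the number $r(\Theta)$ coincide with those for $\{\theta\le b\}$, so the same conclusion follows from case (b).

When the menu is repeated, the agent's problem separates across rounds. The expected profit is thus at least $T(\mathbb E_FW-r(\Theta))$. Participation gives $\mathrm{OPT}(F,T)\le T\,\mathbb E_FW$, so the regret is at most $T\,r(\Theta)$.

**Lower bound.** We use BKR's time-averaging argument. Let a dynamic mechanism have worst-case regret at most $Tr$. Let $x(\theta)$ and $p(\theta)$ be its expected per-round allocation and payment under $\delta_\theta$. An agent with distribution $\delta_\theta$ can quit or imitate $\delta_{\theta'}$, so this single-round mechanism is IC/IR.

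We have $\mathrm{OPT}(\delta_\theta,T)=TW(\theta)$. By Jensen's inequality, the single-round profit is therefore at least $W(\theta)-r$. Lemma 1 gives $r\ge J_W(\varphi)$ for every $\varphi\in\mathrm{Step}(\Theta)$. ∎

## B Missing Proofs from Section 4

### B.1 A Family of Tariffs

Let $\alpha:(0,1]\to[0,1]$ and $\beta:(0,1]\to[0,\infty)$ be bounded and measurable. For $s\in(0,1]$, define
$$P_s(x)=\sup_{\varphi\in\mathrm{Step}(\mathbb R^d)}\frac1s\int_0^s\big[\alpha(q)W(H\varphi(q))+\beta(q)+f_x(\varphi(q))\big]dq .$$
Constant functions show that $P_s\ge c\ge-W(0)$.

**Lemma 4.** *Let $0<s'<s\le1$ and $c(y)<\infty$. Put*
$$h=s-s',\qquad A=\int_{s'}^s\alpha(q)\,dq,\qquad a=\int_{s'}^s\frac{\alpha(q)}q\,dq,\qquad\eta=\frac{A-s'a}h .$$
*Then $0\le\eta\le h/s$, and for every $x$,*
$$sP_s(x)\ge s'P_{s'}(x+ay)+h\,c(x+\eta y)-A\,c(y)+\int_{s'}^s\beta .\tag{12}$$

*Proof.* The bound on $\eta$ follows from $A-s'a=\int_{s'}^s\alpha(q)(1-s'/q)\,dq$.

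Take a step function $\varphi$ on $(0,s']$ with integral $I$, and extend it by a constant $\psi$. For $q>s'$ we have $H\varphi(q)=(I+(q-s')\psi)/q$ and $W(H\varphi)\ge y\cdot H\varphi-c(y)$. So the part of the defining integral over $(s',s]$ is at least
$$a\,y\cdot I+h\,f_{x+\eta y}(\psi)-A\,c(y)+\int_{s'}^s\beta .$$
Add the part over $(0,s']$ and take suprema over $\varphi$ and $\psi$ separately. ∎

**Lemma 5.** *Suppose $P_1(0)<\infty$ and $P_s$ does not depend on $s$ on some interval $(0,s_0]$. Then in every environment, $\mathbb E[\theta\cdot x-P_s(x)]$ has a maximizer over $s\in(0,1]$ and adapted integrable $x$. For every maximizer $(s,x)$,*
$$\mathbb E[P_s(x)-c(x)]\ge\bar\alpha\,\mathrm{OPT}(E)+\bar\beta,\tag{13}$$
*where $(\bar\alpha,\bar\beta)$ is any limit point of the averages of $(\alpha,\beta)$ over $(s',s]$ as $s'\uparrow s$.*

*Proof.* **Step 1 (existence).** The supremum is finite, since $P_s\ge c$, the shocks are bounded and $P_1(0)<\infty$. Take a maximizing sequence $(s_n,x_n)$ with $s_n\in[s_0,1]$.

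The numbers $\mathbb E[c(x_n)-\theta\cdot x_n]$ are bounded above and $c$ is superlinear, so the $x_n$ are uniformly integrable. By the Dunford–Pettis theorem we may assume that $s_n\to s$ and that $x_n\to x$ weakly in $L^1$. The adapted policies form a closed subspace, so $x$ is adapted.

Fix $s'<s$. Inequality (12) with $y=0$ gives $s_nP_{s_n}\ge s'P_{s'}-(s_n-s')W(0)$ for large $n$. The functional $x\mapsto\mathbb EP_{s'}(x)$ is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and
$$\liminf_n s_n\mathbb EP_{s_n}(x_n)\ge s'\,\mathbb EP_{s'}(x)-(s-s')W(0).$$
The map $s\mapsto P_s(x)$ is a supremum of continuous functions, hence lower semicontinuous. Letting $s'\uparrow s$ and applying Fatou's lemma gives $\liminf_n\mathbb EP_{s_n}(x_n)\ge\mathbb EP_s(x)$. So $(s,x)$ is a maximizer.

**Step 2 (guarantee).** Let $(s,x)$ be any maximizer, and let $y$ be adapted and integrable with $\mathbb Ec(y)<\infty$. The pair $(s',x+ay)$ is available to the agent, so
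$$\mathbb EP_{s'}(x+ay)\ge\mathbb EP_s(x)+a\,\mathbb E[\theta\cdot y].$$
Take expectations in (12), substitute this bound and divide by $h$:
$$\mathbb EP_s(x)\ge\mathbb Ec(x+\eta y)+\Big(\frac Ah-\eta\Big)\mathbb E[\theta\cdot y]-\frac Ah\,\mathbb Ec(y)+\frac1h\int_{s'}^s\beta .$$
Let $s'\uparrow s$ along a sequence that realizes $(\bar\alpha,\bar\beta)$. Then $\eta\to0$, and Fatou's lemma gives $\liminf\mathbb Ec(x+\eta y)\ge\mathbb Ec(x)$. Taking the supremum over $y$ proves (13). ∎

### B.2 Extending a Mechanism beyond the Cap

**Lemma 6.** *For every cost as in Section 2, every $M>0$ and every $\varphi\in\mathrm{Step}(D)$,*
$$\int_0^1\big[\min\{W(H\varphi),M\}-W(\varphi)\big]dq\le r(\Theta_M).$$

*Proof.* Let $P=P_{W,\Theta_M}$ and $r=r(\Theta_M)$. Call a shock *low* if $W<M$ and *high* otherwise. Give each low shock a best response $x\in X_{\Theta_M}$ at the price $P(x)-r$. Give each high shock an efficient allocation $y$ at the price $M+c(y)-r$. This mechanism on $D$ is IR, and by Lemma 2 it earns at least $\min\{W,M\}-r$. By Lemma 1, it remains to check IC.

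By (10), no low shock gains from any other item. No high shock gains from another high shock's item. Let $x$ be the item of a low shock $\theta_0$. The gain of a high shock $\theta$ from taking it is
$$g(\theta)=\theta\cdot x-P(x)-W(\theta)+M .$$
This function is concave. We have $g(\theta_0)\ge0$ by (11), and $g\le0$ on $\{W=M\}$ by (9). If $W(\theta)>M$, then $W=M$ at some point strictly between $\theta_0$ and $\theta$, so concavity forces $g(\theta)\le0$. ∎

### B.3 Proof of Theorem 3

**Part 1):** Restrict a dynamic mechanism to deterministic environments $\theta\in\mathbb R^d$, for which $\mathrm{OPT}=W(\theta)$. Its expected allocation paths and total payments form an IC/IR single-round mechanism. If the dynamic mechanism guarantees $\alpha\,\mathrm{OPT}-r$, this one earns at least $\alpha W-r$. Lemma 1 gives $r\ge r_\alpha$.

Conversely, suppose $r_\alpha<\infty$, and take $\alpha$ constant and $\beta=0$. By rescaling, $P_s=P_{\alpha W,\mathbb R^d}$ for every $s$, and $P_s(0)=r_\alpha$. Under the tariff $P_s-r_\alpha$ the agent can secure utility zero, so he is willing to participate. Lemma 5 gives an optimal policy and the guarantee.

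**Part 2), upper bound:** Choose $\alpha(\cdot)$ within $\epsilon/2$ of the infimum in (3). Reset it to zero on $(0,s_0]$, where $s_0=\min\{1,\epsilon/(2M)\}$. Since $W\ge0$, this raises the supremum in (3) by at most $\epsilon/2$.

Put $\beta=(1-\alpha)M$ and $r=P_1(0)\le\rho(M)+\epsilon$. Then $P_s=M+c$ for $s\le s_0$. Offer the tariffs $P_s-r$ for $s\in(0,1]$. The choice $s=1$, $x=0$ gives the agent utility zero. If $\mathrm{OPT}(E)\le M$, Lemma 5 shows that the expected profit is at least
$$\bar\alpha\,\mathrm{OPT}(E)+(1-\bar\alpha)M-r\ge\mathrm{OPT}(E)-r .$$

**Part 2), lower bound:** Let a dynamic mechanism have regret at most $r$ whenever $\mathrm{OPT}(E)\le M$. Fix step functions $\varphi^1,\dots,\varphi^k$ and positive weights $\mu_j$ that sum to one.

For $\vartheta=(\theta^1,\dots,\theta^k)\in\mathbb R^{dk}$, let $E_\vartheta$ be the following environment. At the start of Round 1 the agent observes an index $j\sim\mu$, and his shock path is $\theta^j$. Then
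$$\mathrm{OPT}(E_\vartheta)=\hat W(\vartheta):=\sum_j\mu_jW(\theta^j).$$
This is the surplus of a single-round game on $\mathbb R^{dk}$ with the cost $\hat c(\xi)=\sum_j\mu_jc(\xi^j/\mu_j)$.

For $\hat W(\vartheta)\le M$, let $\xi^j(\vartheta)$ be $\mu_j$ times the expected allocation path in $E_\vartheta$ given $j$. Let $p(\vartheta)$ be the expected total payment. An agent in $E_\vartheta$ can quit, or can follow the strategy of $E_{\vartheta'}$ with the same index $j$. So $(\xi,p)$ is IC/IR on $\{\hat W\le M\}$. By Jensen's inequality it earns at least $\hat W-r$.

Apply Lemmas 1 and 6 in this larger game, the latter with the step function $(\varphi^1,\dots,\varphi^k)$. They give
$$r\ge\int_0^1\Big[\min\Big\{\sum_j\mu_jW(H\varphi^j),\,M\Big\}-\sum_j\mu_jW(\varphi^j)\Big]dq=\min_{\alpha(\cdot)}\sum_j\mu_j\Lambda(\alpha,\varphi^j),$$
where $\Lambda(\alpha,\varphi)$ is the integral in (3).

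The weights $\alpha(\cdot)$ form a convex, weak\* compact subset of $L^\infty$. The last sum is affine and weak\* continuous in $\alpha$, and it is affine in the finite mixture of step functions. The minimax theorem (Fan 1953) therefore lets us exchange the minimum over $\alpha$ with the supremum over mixtures. This gives $r\ge\rho(M)$. ∎

## C Additional Materials for Section 5

### C.1 Proof of Proposition 1

Here $W(\theta)=\max\{0,\theta_1,\theta_2,\theta_1+\theta_2-\gamma\}$. Its slope in $\theta_1$ jumps from 0 to 1 at $\min\{\theta_2^+,\gamma\}$, which is nondecreasing in $\theta_2$. So $W$ is submodular, and Assumption 1(c) holds. It remains to compute $r(\Theta)$ for $\Theta=[0,1]^2$.

**Step 1.** For $\psi\in\Theta$, let $N_\lambda=\{i:\psi_i>\lambda\}$. Then
$$W(\psi)=\int_0^\gamma\mathbf 1\{N_\lambda\ne\emptyset\}\,d\lambda+\int_\gamma^1|N_\lambda|\,d\lambda .$$
For $x\ge0$, maximize $f_x$ separately at each level $\lambda$. The maximizing sets can be taken nested, so
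$$c_\Theta(x)=\gamma(x_1+x_2-1)^++(1-\gamma)\big[(x_1-1)^++(x_2-1)^+\big].$$

**Step 2.** By dominated convergence, we may allow all measurable $\varphi:(0,1]\to\Theta$. Write $W(H\varphi)$ as a maximum over $y\in\{0,1\}^2$. Fubini's theorem gives
$$\int_0^1y(q)\cdot H\varphi(q)\,dq=\int_0^1\varphi(q)\cdot\int_q^1\frac{y(s)}s\,ds\,dq .$$
Maximizing pointwise over $\varphi$ and substituting $u=-\ln q$,
$$r(\Theta)=\sup_{y:[0,\infty)\to\{0,1\}^2}\int_0^\infty e^{-u}\Big[c_\Theta\Big(\int_0^uy\Big)-c(y(u))\Big]du .$$

**Step 3.** Replacing the values $(0,0)$ and $(0,1)$ of $y$ by $(1,0)$ costs nothing. It weakly raises both the sum and the maximum of the coordinates of $\int_0^uy$, so it weakly raises $c_\Theta$. We may thus assume $\int_0^uy=(u,m(u))$, with $m$ nondecreasing and 1-Lipschitz. After integrating the cost by parts, the objective is
$$\int_0^\infty e^{-u}\Big[\gamma(u+m-1)^++(1-\gamma)\big((u-1)^++(m-1)^+\big)-\gamma m\Big]du .$$
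Let $u_0\in[\frac12,1]$ solve $u_0+m(u_0)=1$, and put $\tau=2u_0-1$. Before $u_0$, the bracket equals $-\gamma m$, and $m(u)\ge(u-\tau)^+$. After $u_0$, the bracket is nondecreasing in $m$, and $m(u)\le u-\tau$. So it is optimal to take $m(u)=(u-\tau)^+$ for some $\tau\in[0,1]$.

With $z=e^{-\tau/2}\in[e^{-1/2},1]$, the objective becomes
$$\frac{1-\gamma}e+\frac{2\gamma}{\sqrt e}\,z-\frac{\gamma(e+1)-1}e\,z^2 .$$
It is maximized at $z=1$ if $\gamma\le\gamma^*$, and at $z=\gamma\sqrt e/(\gamma(e+1)-1)$ otherwise. Substitution gives the stated values.

The maximizing $\varphi$ from Step 2 takes the values $(1,1)$, $(1,\gamma)$, $(\gamma,\gamma)$ and $(0,0)$ in this order. Its breakpoints are $e^{-1-\tau}$, $e^{-1}$ and $e^{-(1+\tau)/2}$. ∎

### C.2 Proof of Proposition 2

Here $W(\theta)=\|\theta\|^2$ for a Euclidean norm. Hardy's inequality states that $\int_0^1(Hf)^2\le4\int_0^1f^2$ for scalar $f$, and that 4 is the best constant (Hardy, Littlewood and Pólya 1952, Theorem 327). Since $\|H\varphi\|\le H\|\varphi\|$, the best constant for vectors is also 4. Theorem 3 gives the ratio $1/4$.

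Let $g$ solve $g'=1-g+g^2$ with $g(0)=0$. It reaches 1 at
$$\tau=\int_0^1\frac{dz}{1-z+z^2}=\frac{2\pi}{3\sqrt3}.$$
Put $q_0=e^{-\tau}$. In the variable $u=-\ln q$, the curve $\theta=H\varphi$ satisfies $\theta'=\theta-\varphi$. Therefore
$$\frac d{du}\big[e^{-u}g\|\theta\|^2\big]=e^{-u}\big[\|\theta\|^2-\|\varphi\|^2+\|\varphi-g\theta\|^2\big].$$
Integrating over $[0,\tau]$ and using Jensen's inequality,
$$\int_{q_0}^1\big(\|H\varphi\|^2-\|\varphi\|^2\big)dq\le q_0\|H\varphi(q_0)\|^2\le\int_0^{q_0}\|\varphi\|^2dq .$$
So the weight $\alpha=\mathbf 1_{(q_0,1]}$ in (3) gives $\rho(M)\le q_0M$.

For the converse, let $\varphi$ be a constant of squared norm $M$ on $(0,q_0]$. On $(q_0,1]$ let $\varphi=g\theta$, where $\theta'=(1-g)\theta$ and $\theta$ equals that constant at $u=\tau$. This $\varphi$ is continuous, takes values in $\Theta_M$ and has $J_W(\varphi)=q_0M$. Approximating it by step functions gives $r(\Theta_M)\ge q_0M$. Finally, $\rho(M)\ge r(\Theta_M)$, because the integral in (3) is at least $J_W(\varphi)$ for every $\varphi\in\mathrm{Step}(\Theta_M)$. ∎

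## D Missing Proofs from Section 6

We use the coordinates $(s,h)$ on all of $\mathbb R^2$ and take $L\ge1$. On $\Theta$ we have $W=L+s+|h|$.

**Part 1):** Let $w$ be the even function given for $h\ge0$ by
$$w(h)=\begin{cases}-h,&h\le e^{-2},\\ e^{-2}+h\ln h,&e^{-2}\le h\le1,\\ e^{-2}+h-1,&h\ge1,\end{cases}$$
and set $w'(0)=0$. Then $|w'|\le1$, so $V=(s+w(h)+0.1)^+$ is positive on $\Theta$. Let $x=\frac12(1+w',1-w')$ where $V>0$, and $x=0$ elsewhere. The function $\tilde\pi=\theta\cdot x-V$ vanishes where $V=0$, and elsewhere
$$\tilde\pi=L-0.1+\big(\min\{|h|,1\}-e^{-2}\big)^+ .$$
In particular, $\tilde\pi\ge0$ everywhere and $\tilde\pi\ge W-1.24$ on $\Theta$.

A Lipschitz function of one variable has zero derivative almost everywhere on its zero set. So along any curve $\theta=H\varphi$ we have $(V\circ\theta)'=x\cdot\theta'$ almost everywhere, including where $h=0$ or $V=0$. Computation (5) therefore applies and gives
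$$\int_0^1\tilde\pi(H\varphi)\le\int_0^1W(\varphi).\tag{14}$$
Part 1 follows.

**Part 2):** Suppose there are IC/IR mechanisms with regret at most $1.3$ along a sequence $L\to\infty$. The agent's utility $U_L(s,h)$ is convex and lies in $[0,1.3]$. It has the subgradient $(\sigma_L,\eta_L)=(x_1+x_2,\,x_1-x_2)$, with $|\eta_L|\le\sigma_L\le1$. The profit lies between $L-1.3$ and $(L+2)\sigma_L$, so $\sigma_L\to1$ uniformly.

By the Arzelà–Ascoli theorem, a subsequence of the $U_L$ converges uniformly. The limit has the form $s+v(h)$, where $v$ is convex and 1-Lipschitz with $v(0)\ge0$. By convexity, $v$ is nonnegative on $[0,1]$ or on $[-1,0]$. By symmetry we may assume the former.

The regret at $(1,h)$ is at least $|h|-h\eta_L+U_L$. At points where $v$ is differentiable, $\eta_L(1,h)\to v'(h)$. Hence
$$h-hv'(h)+v(h)\le0.3\qquad\text{for almost every }h\in(0,1).$$
Since $v'\le1$, this gives $v(1)\le0.3$. It also gives $(v/h)'\ge(h-0.3)/h^2$. Integrating over $[1/e,1]$,
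$$0.3\ge v(1)-e\,v(1/e)\ge1-0.3(e-1).$$
This says $0.3e\ge1$, which is false.

**Part 3):** Choose a continuous $\chi:\mathbb R^2\to[0,1]$ that equals 1 on $\Theta$ and has support inside the open set $\{V>0\}$. Then $B=\chi\tilde\pi$ is continuous and at most $\tilde\pi$, so it satisfies (2) by (14). Since $B\ge W-1.24$ on $\Theta$, Part 2 shows that it is not attainable. ∎
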